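# Neyman-Pearson Multi-class Feasibility via Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary Neyman-Pearson (NP) classification, a predictor with a higher ROC curve is better at every target level. With $K\ge 3$ classes, switching to a predictor whose ROC curve is higher for every pair of classes can turn a feasible NP problem into an infeasible one. We ask how much it takes to rule out this reversal. Our main result is that order $K$ conditionally independent replicates of the pairwise better predictor always suffice. They match every classifier built on the other predictor, on every class, with no error tolerance and no distributional assumption. At least $K-1$ replicates can be necessary. Without replication, an advantage by a factor $K-1$ in each binary cost-sensitive problem suffices, and this constant is sharp. For a predictor with bounded likelihood ratios, the multi-class comparison needs only a constant number of replicates more than the binary comparisons, uniformly over all competitors. These results are specific to per-class errors: under confusion matrix control, no finite number of replicates need suffice, even for Gaussian classes.

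*Keywords: multi-class classification, Neyman-Pearson paradigm, feasibility, cost-sensitive learning, comparison of experiments, confusion matrix.*

## 1 Introduction

### 1.1 Choosing between predictors and an example with three loan statuses

Predictors for a multi-class task are often judged by how well they separate each pair of classes. This can mislead when several error rates must be controlled together.

Suppose a loan has one of three statuses. A predictor $X$ names one of the two wrong statuses, uniformly at random. A second predictor $X'$ reveals the true status with probability $0.4$ and is blank otherwise. When only two statuses are possible, $X$ settles the question with probability $0.5$ and $X'$ with probability $0.4$, and otherwise neither says anything. So $X$ has the higher ROC curve for every pair.

Now require all three per-class error rates to be at most $0.4$. With $X'$, we meet this target by guessing uniformly after a blank. With $X$, the three error rates of any classifier sum to at least $1.5$, so the problem is infeasible.

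### 1.2 Neyman-Pearson paradigm

Let $Y\in\{1,\dots,K\}$ be the label, let $P_k$ be the law of $X$ given $Y=k$, and write $R_k(\phi)=P_k(\phi\ne k)$ for a classifier $\phi$. The Neyman-Pearson multi-class classification (NPMC) problem is
$$
\min_\phi\ \sum_{k=1}^K w_kR_k(\phi)\qquad\text{s.t.}\quad R_k(\phi)\le\alpha_k,\quad k\in\mathcal A, \tag{1}
$$
where $w_k\ge0$ and $\mathcal A\subseteq\{1,\dots,K\}$.

For $K=2$, Scott and Nowak (2005) proved oracle inequalities, and Tong et al. (2018) obtained high-probability error control for general scoring methods. Tian and Feng (2025) treated general $K$ through duality with cost-sensitive learning, and also considered constraints on the confusion matrix. Zhang et al. (2026) studied the multi-class problem under label noise.

Tian and Feng emphasize that (1) can be infeasible, and they map the landscape of feasible target levels. Their Lemma 1 describes it for two constrained Gaussian classes, where feasibility is a lower bound on the distance between the two means. This raises our question: *does better separation of every pair give a better landscape, and if not, how much more information is needed?*

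### 1.3 Comparison of experiments

Blackwell (1953) showed that, for two classes, a higher ROC curve means superiority in every decision problem. For families with monotone likelihood ratios, Lehmann (1988) gave an order suited to monotone decision problems, and Jewitt (2007) related it to dominance on every pair. Pinelis (2019) gave exact bounds on the multi-class Bayes error in terms of pairwise total variation distances.

For repeated observations, Leang and Johnson (1997) showed that the hardest pair determines the exponent of the Bayes error. Moscarini and Smith (2002) used such exponents to rank experiments, at a sample size that depends on the decision problem. Mu et al. (2021) obtained a ranking that holds uniformly over decision problems for two classes. Farooq et al. (2024) and Haapasalo (2026) treated several classes, with criteria that involve divergences among all classes jointly. In a different model, Acharya et al. (2020) simulate one $K$-valued observation from order $K$ one-bit messages, with a positive probability of failure.

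Our setting differs in two ways. First, we assume only pairwise information. Second, we need an exact inequality for all costs at once, since an error term or a failure probability, however small, can destroy feasibility. To our knowledge, no distribution-free bound on the number of replicates was previously available.

### 1.4 Multi-class and pairwise dominance

We call $P=(P_1,\dots,P_K)$ an *experiment*. Its *landscape* is
$$
\mathcal F(P)=\{\alpha\in[0,1]^K:\ \text{some }\phi\text{ has }R_k(\phi)\le\alpha_k\text{ for all }k\}.
$$
Let $Q$ be the experiment of a competing predictor $X'$, possibly on another space.

(i) $P$ *dominates* $Q$, written $P\succeq Q$, if $\mathcal F(P)\supseteq\mathcal F(Q)$. Equivalently, every problem (1) that is feasible under $Q$ is feasible under $P$, with no larger optimal value.

(ii) $P$ *pairwise dominates* $Q$, written $P\succeq_2Q$, if $(P_j,P_k)\succeq(Q_j,Q_k)$ for all $j\ne k$. Equivalently, each pairwise optimal ROC curve of $P$ lies on or above that of $Q$.

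Classifiers may be randomized. For atomless laws this does not change the attainable error rates (Dvoretzky et al., 1951). Our discrete examples can be made continuous by adding independent $\mathrm{Unif}(0,1)$ noise.

### 1.5 Organization

Section 2 expresses dominance through cost-sensitive learning. Section 3 states the main results, and Section 4 gives examples that show their limits. Section 5 discusses open questions. The proofs are in the supplementary materials.

### 1.6 Notations

We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The vector of ones is $\mathbf 1$. The densities of $P_k$ and $Q_k$ are $f_k$ and $g_k$, and dominating measures are omitted from integrals. The experiment $P\otimes Q=(P_k\otimes Q_k)_{k\in[K]}$ observes two predictors that are independent given $Y$. The experiment $P^{\otimes N}$ observes $N$ such replicates of $X$.

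## 2 Methodology

### 2.1 Dominance through cost-sensitive learning

For costs $\lambda\in[0,\infty)^K$, define
$$
H_P(\lambda)=\max_\phi\sum_k\lambda_k\{1-R_k(\phi)\}=\int\max_k\lambda_kf_k .
$$
Up to sign, a shift of its argument and an affine term, this is the dual function of Tian and Feng (2025). For $j\neq k$ and $\tau>0$, define the binary Bayes cost
$$
\rho^P_{jk}(\tau)=\min_\phi\{\tau R_j(\phi)+R_k(\phi)\}=\int(\tau f_j)\wedge f_k .
$$
The following lemma is standard convex duality.

**Lemma 1.** *$P\succeq Q$ if and only if $H_P(\lambda)\ge H_Q(\lambda)$ for all $\lambda\in[0,\infty)^K$. In particular, $P\succeq_2Q$ if and only if $\rho^P_{jk}(\tau)\le\rho^Q_{jk}(\tau)$ for all $j\ne k$ and $\tau>0$.*

### 2.2 The value of one replicate

**Lemma 2.** *If $P\succeq_2Q$, then for every experiment $W$ and every $\lambda$,*
$$
H_{W\otimes P}(\lambda)-H_W(\lambda)\ \ge\ \frac{H_{W\otimes Q}(\lambda)-H_W(\lambda)}{K-1}.
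$$

Since $H_{W\otimes Q}\ge H_Q$, each replicate removes at least a fraction $1/(K-1)$ of the remaining deficit $H_Q-H_W$. This resembles the analysis of greedy submodular maximization (Nemhauser et al., 1978). On its own, the recursion does not bring the deficit to zero.

Our proof shows that after a first block $\bar P$ of order $K$ replicates, one of two things happens. Either $\bar P$ already matches $Q$ at $\lambda$, using a suitable subset of the labels, or the joint experiment $\bar P\otimes Q$ exceeds $Q$ by a fixed fraction of the deficit. In the second case the recursion approaches a level strictly above $H_Q$, so it passes $H_Q$ within order $K$ further steps.

## 3 Theory

Section 3.1 finds the pairwise advantage that gives dominance without replication. Section 3.2 contains the distribution-free bound on replicates, and Section 3.3 sharpens it under bounded likelihood ratios. Section 3.4 turns to the confusion matrix.

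### 3.1 Dominance without replication

In the binary problem defining $\rho_{jk}(\tau)$ with $\tau\ge1$, the best constant classifier has cost $1$. Hence $1-\rho_{jk}(\tau)$ is the saving due to the predictor. For $c\ge 1$, we say that $P$ has a *pairwise advantage $c$* over $Q$ if, for each $j\ne k$ and $\tau\ge1$,
$$
\rho^P_{jk}(\tau)\le\rho^Q_{jk}(\tau)/c\qquad\text{or}\qquad 1-\rho^P_{jk}(\tau)\ge c\,\{1-\rho^Q_{jk}(\tau)\}. \tag{2}
$$
Which alternative holds may depend on $(j,k,\tau)$. The case $c=1$ is pairwise dominance.

**Theorem 1** (Sharp pairwise criterion).

*(i) If $P$ has a pairwise advantage $K-1$ over $Q$, then $P\succeq Q$.*

*(ii) For every $c\in[1,K-1)$, there are $P$ and $Q$ such that $P$ has a pairwise advantage $c$ over $Q$ but $P\not\succeq Q$.*

**Remark 1.** When the classes are $N(\mu_k,I)$ under $P$ and $N(\mu_k',I)$ under $Q$, known geometry shows that $c=1$ is enough. Under pairwise dominance, the means $(\mu_k\sin t,\mu'_k\cos t)$ move apart as $t$ runs from $0$ to $\pi/2$. The superlevel sets of $\max_k\lambda_kf_k$ are unions of balls with fixed radii, and their volume cannot decrease along such a motion (Csikós, 1998). So the Gaussian model of Tian and Feng cannot show the reversal.

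### 3.2 The number of replicates

Theorem 1 does not give a linear bound on replicates. For weak Gaussian signals, $N$ replicates multiply the saving at $\tau=1$ by about $\sqrt N$, so (2) would require order $K^2$ of them. The next theorem shows that order $K$ is nevertheless enough.

**Theorem 2** (Order $K$ replicates are sufficient and necessary). *There is an absolute constant $C$ such that the following hold for every $K\ge2$.*

*(i) If $N\ge CK$ and $P^{(i)}\succeq_2Q$ for $i=1,\dots,N$, then $P^{(1)}\otimes\cdots\otimes P^{(N)}\succeq Q$. In particular, $P\succeq_2Q$ implies $P^{\otimes N}\succeq Q$.*

*(ii) There are $P$ and $Q$ with identical pairwise ROC curves such that $P^{\otimes N}\not\succeq Q$ for all $N<K-1$.*

**Remark 2.** Part (i) needs no separation, margin or tail condition, and the same $N$ serves all objectives and target levels in (1). The proof gives $C=10^8$, which we have not tried to optimize.

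### 3.3 Analysis under bounded likelihood ratios

Suppose $n$ replicates of $X$ are needed to dominate $Q$ pairwise. Theorem 2, applied to blocks of size $n$, gives dominance with $CKn$ replicates. Under the following assumption the extra cost is only additive.

**Assumption 1** (Bounded likelihood ratios). There is $B<\infty$ such that $f_k\le e^Bf_j$ almost everywhere, for all $j$ and $k$.

Equivalently, all posterior class probabilities are bounded away from zero.

**Theorem 3** (Bounded overhead). *If $P$ satisfies Assumption 1, there is an integer $m(P)$ such that, for every $n\ge1$ and every experiment $Q$,*
$$
P^{\otimes n}\succeq_2Q\quad\Longrightarrow\quad P^{\otimes(n+m(P))}\succeq Q .
$$

**Remark 3.** Dominance implies pairwise dominance. Hence the least numbers of replicates needed for the two comparisons differ by at most $m(P)$, however large they are. Any asymptotic expansion of the binary sample size therefore carries over to the multi-class problem up to $O(1)$. The competitor $Q$ need not be bounded or a product. Section 4.2 shows that the overhead can be positive for every $n$.

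### 3.4 Comparison with confusion matrix control

The generalized problem of Tian and Feng (2025) bounds the off-diagonal entries $P_k(\phi=r)$ separately. Write $P\succeq_{\rm cm}Q$ if, for every classifier $\phi'$ based on $X'$, some classifier $\phi$ based on $X$ has $P_k(\phi=r)\le Q_k(\phi'=r)$ for all $r\ne k$. Theorems 2 and 3 both fail for this order.

**Theorem 4** (Failure under confusion matrix control). *Let $K\ge3$.*

*(i) There are Gaussian experiments with $P\succeq_2Q$ such that $P^{\otimes N}\succeq_{\rm cm}Q$ holds for no $N$.*

*(ii) There are $P$ and $Q$ satisfying Assumption 1, with identical pairwise ROC curves, such that $P^{\otimes N}\succeq_{\rm cm}Q^{\otimes n}$ requires $N\ge(K-1)n$.*

## 4 Examples

Both examples have sample space $\{0,1,\dots,K\}$. Any mass not specified is placed at $0$.

### 4.1 Excluding a class versus revealing it

Let $P_k(l)=p$ for $l\in[K]\setminus\{k\}$ and $P_k(k)=0$, where $p\le1/(K-1)$. Let $Q_k(k)=q$ and $Q_k(l)=0$ for $l\in[K]\setminus\{k\}$. For all $\tau\ge1$ we have $\rho^P_{jk}(\tau)=1-p$ and $\rho^Q_{jk}(\tau)=1-q$. On the other hand,
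$$
H_P(\mathbf 1)=1+p,\qquad H_{P^{\otimes N}}(\mathbf 1)\le(1+p)^N,\qquad H_Q(\mathbf 1)=1+(K-1)q. \tag{3}
$$
The middle bound holds because a maximum of products is at most the product of the maxima. The example of Section 1.1 is the case $K=3$, $p=0.5$, $q=0.4$.

### 4.2 A version with bounded likelihood ratios

Let $K\ge3$ and $p=1/(2K)$. For $l\in[K]\setminus\{k\}$, set
$$
P_k(k)=p,\quad P_k(l)=2p,\qquad Q_k(k)=2p,\quad Q_k(l)=p .
$$
In both experiments, under class $k$, the likelihood ratio of $k$ to $j$ equals $2$ with probability $2p$, equals $1/2$ with probability $p$, and equals $1$ otherwise. So $P^{\otimes n}$ and $Q^{\otimes n}$ have the same pairwise ROC curves for every $n$.

Take $\lambda=(2^{n-1},1,\dots,1)$. A class beats class 1 only where its likelihood ratio to class 1 is $2^n$. Under $P^{\otimes n}$ this happens at the single outcome $(1,\dots,1)$. Under $Q^{\otimes n}$ it happens at the $K-1$ outcomes $(k,\dots,k)$ with $k\ge2$. Hence
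$$
H_{P^{\otimes n}}(\lambda)=2^{n-1}(1+p^n)<2^{n-1}\{1+(K-1)p^n\}=H_{Q^{\otimes n}}(\lambda).
$$
Thus $n$ replicates of $X$ never dominate $n$ replicates of $X'$, although $n+m(P)$ always do.

## 5 Discussions

### 5.1 Summary

Pairwise ROC curves do not order NPMC landscapes, but the discrepancy is limited.

- A pairwise advantage $K-1$ removes it, and no smaller constant does so in general.
- Order $K$ replicates remove it for all distributions, and this order is optimal.
- Under bounded likelihood ratios it costs a bounded number of extra replicates.

The two formulations of Tian and Feng behave differently in this respect. In Section 4.2, matching $n$ replicates of $X'$ takes $n+O(1)$ replicates of $X$ for per-class errors, and at least $(K-1)n$ for the confusion matrix.

### 5.2 Future research directions

(i) Theorem 2 determines the order of the worst-case number of replicates but not its value. We know of no example that needs more than $K-1$.

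(ii) It would be useful to have an explicit bound on $m(P)$, and to know whether Assumption 1 can be weakened.

(iii) Our results concern population distributions. Checking (2) from data is a separate problem.

---

# Supplementary Materials

## S.1 Technical Lemmas

By Lemma 1, dominance can be proved for one cost vector $\lambda$ at a time. By continuity and relabeling, we assume
$$\lambda_1\ge\dots\ge\lambda_K>0,$$
and we drop the argument $\lambda$ from $H$. Class $j$ is *earlier* than class $k$ if $j<k$.

Let $G_k=\lambda_kg_k$. Let $F_k$ be $\lambda_k$ times the class-$k$ density of an experiment named in each proof. Define the overlaps
$$
a_{jk}=\int F_j\wedge F_k,\qquad b_{jk}=\int G_j\wedge G_k .
$$
Each equals $\lambda_k\rho_{jk}(\lambda_j/\lambda_k)$ for the corresponding experiment. For $S\subseteq[K]$, put
$$
\lambda(S)=\sum_{k\in S}\lambda_k,\qquad a(S)=\sum_{j<k\text{ in }S}a_{jk},\qquad H_Q(S)=\int\max_{k\in S}G_k,\qquad D(S)=\lambda(S)-H_Q(S).
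$$

The first lemma restates the inequalities of Bonferroni and of Kounias (1968).

**Lemma 3.** *Let $S\subseteq[K]$ be nonempty.*

*(i) For nonnegative integrable functions $u_k$,*
$$\int\max_{k\in S}u_k\ge\sum_{k\in S}\int u_k-\sum_{j<k\text{ in }S}\int u_j\wedge u_k.$$

*(ii) If $k\in S$, then $\sum_{j\in S\setminus\{k\}}b_{jk}\le D(S)$. Hence $\sum_{j<k\text{ in }S}b_{jk}\le(|S|-1)D(S)$.*

*(iii) If $k\notin S$, then $H_Q(S\cup\{k\})\le\lambda(S)+\lambda_k-\sum_{j\in S}b_{jk}$. Hence $\sum_{j\in S}b_{jk}\le\lambda_k+D(S)$.*

For Theorem 2 we fix
$$
\eta=\frac1{96},\qquad\epsilon=\frac1{2^{11}K},\qquad M=\frac4{\eta^2\epsilon}. \tag{S.1}
$$

**Lemma 4.** *Let $\bar P=P^{(1)}\otimes\cdots\otimes P^{(M)}$ have densities $\bar f_k$, where each $P^{(i)}\succeq_2Q$. Let $j\ne k$, let $E$ be an event for $X'$, and put $p=Q_k(E)$ and $q=Q_j(E)$.*

*(i) If $\tau\ge1$ and $\delta=p-\tau q>0$, then $\rho^{\bar P}_{jk}(\tau)\le4\{p(1-p)+\tau q\}/(M\delta^2)$.*

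*(ii) If, in the setting of (i), $p\le\epsilon$, then $1-\rho^{\bar P}_{jk}(\tau)\ge\delta/(8\epsilon)$.*

*(iii) If $p\ge\epsilon$ and $q\le rp$ with $r\in[1/4,1]$, then $\int(r\bar f_j-\bar f_k)_+\ge e^{-9}(1-r)$.*

The last lemma is used for Theorem 3.

**Lemma 5.** *Suppose Assumption 1 holds and $P_j\ne P_k$. Put $\mu=\int f_k\log(f_k/f_j)$ and $\rho_n(s)=\rho_{jk}^{P^{\otimes n}}(e^s)$. For every $\gamma>0$ there is $\beta\in(0,\mu)$ such that the following hold for all large $A$, all $m$ large enough given $A$, and all $n$ large enough given $A$ and $m$.*

*(i) If $0\le s<(\mu-\beta)n$, then $\rho_{n+m}(s)\le e^{-2A}\rho_n(s)$.*

*(ii) If $|s-\mu n|\le\beta n$, then $\rho_{n+m}(s+A)\le\rho_n(s-A)-e^{-\gamma n}$.*

*(iii) If $s>(\mu+\beta)n$, then $\rho_{n+m}(s+A)-\rho_{n+m}(s)\ge K\{1-\rho_n(s)\}$.*

## S.2 Proofs

### S.2.1 Proof of lemmas

#### Proof of Lemma 1

The error vectors of randomized classifiers form a convex set, which is compact by weak-* compactness. So $\mathcal F(P)+[0,\infty)^K$ is closed and convex, and its intersection with $[0,1]^K$ is $\mathcal F(P)$. Any hyperplane separating a point from this set has a nonnegative normal. Therefore $\alpha\in[0,1]^K$ lies in $\mathcal F(P)$ if and only if $\sum_k\lambda_k(1-\alpha_k)\le H_P(\lambda)$ for all $\lambda\ge0$. Also, $H_P(\lambda)$ is the maximum of the left side over $\mathcal F(P)$. These two facts give the first claim. The second follows by applying it to two classes and using $x\vee y=x+y-x\wedge y$. ∎

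#### Proof of Lemma 2

Let $v\in[0,\infty)^K$ have largest coordinate $v_j$. Then
$$
H_Q(v)-v_j\le\sum_{k\ne j}\int(v_kg_k-v_jg_j)_+\le\sum_{k\ne j}\int(v_kf_k-v_jf_j)_+\le(K-1)\{H_P(v)-v_j\},
$$
where the middle step is pairwise dominance. Let $u_k$ be the densities of $W$. Take $v_k=\lambda_ku_k(x)$ and integrate over $x$. The integrals of $H_Q(v)$, $H_P(v)$ and $\max_kv_k$ are $H_{W\otimes Q}(\lambda)$, $H_{W\otimes P}(\lambda)$ and $H_W(\lambda)$, respectively. ∎

#### Proof of Lemma 3

Part (i) holds pointwise, since the pairs containing a maximizing index already subtract all the other terms.

For (ii), integrate $\max_{j\in S}G_j\le G_k+\sum_{j\in S\setminus\{k\}}(G_j-G_k)_+$ and use $\int(G_j-G_k)_+=\lambda_j-b_{jk}$. Summing the result over any $|S|-1$ choices of $k$ covers all pairs.

For (iii), apply (ii) to $S\cup\{k\}$, and then use $H_Q(S)\le H_Q(S\cup\{k\})$. ∎

#### Proof of Lemma 4

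For a randomized test based on $P^{(i)}$, consider its success probabilities under classes $k$ and $j$. The attainable pairs form a convex set containing $(0,0)$ and $(1,1)$. By pairwise dominance, this set contains some $(p',q')$ with $p'\ge p$ and $q'\le q$. It therefore contains every $(p'',q'')$ with $q\le q''\le p''\le p$, and every multiple of such a pair by a number in $[0,1]$. So $\bar P$ can generate $M$ independent Bernoulli trials with any of these pairs of success probabilities.

(i) Use the pair $(p,q)$, and predict $k$ if there are at least $M(p+\tau q)/2$ successes. This threshold is $M\delta/2$ below $Mp$ and at least $M\delta/2$ above $Mq$. Chebyshev's inequality gives $R_k\le4p(1-p)/(M\delta^2)$ and $R_j\le4q/(M\delta^2)$.

(ii) Use $\ell=1/(2\epsilon)$ trials with the pair $(p,q)$. Predict $k$ with probability $0$, $1/4$ or $1$ according as there are zero, one or more successes. Let $\psi(x)$ be the probability of predicting $k$ when the success probability is $x$. Then $\psi(0)=0$, $\psi'(0)=\ell/4$, and
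$$
\psi''(x)=\ell(\ell-1)(1-x)^{\ell-3}\left\{\tfrac12(1-x)-\tfrac34(\ell-2)x\right\}\ge0\quad\text{on }[0,\epsilon].
$$
Since $\tau q<p\le\epsilon$, convexity gives
$$
1-\rho^{\bar P}_{jk}(\tau)\ge\psi(p)-\tau\psi(q)\ge\psi(p)-\psi(\tau q)\ge\ell\delta/4 .
$$

(iii) Use $\ell=8/\epsilon$ trials with the pair $(\epsilon,r\epsilon)$, which is a multiple of $(p,rp)$. Considering the event of no success, and using $(1-r\epsilon)/(1-\epsilon)\ge1+(1-r)\epsilon$, we bound the integral below by
$$
r(1-r\epsilon)^\ell-(1-\epsilon)^\ell\ge(1-\epsilon)^\ell\big[r\{1+8(1-r)\}-1\big]=(1-\epsilon)^\ell(1-r)(8r-1).
$$
Finally, $8r-1\ge1$ and $(1-\epsilon)^\ell\ge e^{-9}$. ∎

#### Proof of Lemma 5

Let $Z=\log(f_k/f_j)(X)$ with $X\sim P_k$. Then $|Z|\le B$ and $\mathbb EZ=\mu>0$. Let $V_n$ be a sum of $n$ independent copies of $Z$, and let $\zeta$ be an independent standard exponential variable. Then
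$$
\rho_n(s)=\mathbb E(1\wedge e^{s-V_n})=\mathbb P(V_n-\zeta\le s),\qquad\rho_{n+m}(s)=\mathbb E\rho_n(s-V_m).
$$
The variable $V_n-\zeta$ is the perfected log-likelihood ratio of Mu et al. (2021). Its density is $\varphi_n(s)=\mathbb E[e^{s-V_n};V_n>s]$.

The function $\Lambda(t)=\log\mathbb Ee^{tZ}$ is strictly convex, with $\Lambda(-1)=\Lambda(0)=0$. Let $t_0\in(-1,0)$ be its minimizer. Choose $\beta\in(0,\mu)$ so small that each point of $[\mu-\beta,\mu+\beta]$ equals $\Lambda'(t)$ for some $t$ with $|t|\le1/2$ and $t\Lambda'(t)-\Lambda(t)\le\gamma/2$.

*A local estimate.* We use exponential tilting as in Bahadur and Ranga Rao (1960). For $0\le s\le(\mu+\beta)n$, let $t\in[t_0,1/2]$ solve $\Lambda'(t)=s/n$, and put $\omega=n^{-1/2}e^{n\Lambda(t)-ts}$. With $\mathbb E_t$ denoting expectation under the tilted law,
$$
\varphi_n(s+z)=\sqrt n\,\omega\,e^{-tz}\,\mathbb E_t\big[e^{-(1+t)(V_n-s-z)};\,V_n>s+z\big].
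$$
Under this law $V_n$ has mean $s$ and variance $n\Lambda''(t)$. By the Berry-Esseen theorem, its distribution function is within $O(n^{-1/2})$ of the matching normal one, uniformly in $t\in[t_0,1/2]$.

Consequently every unit interval has probability $O(n^{-1/2})$. Also, for a large constant $d$ and all large $n$, the interval $(s+z,s+z+d]$ has probability at least $n^{-1/2}$ whenever $|z|\le\sqrt n$. Since $1+t\ge1+t_0>0$, there are $c_1,c_2>0$, depending only on $P$, such that for large $n$,
$$
\varphi_n(s+z)\le c_2\omega e^{-tz}\ \ (z\in\mathbb R),\qquad\varphi_n(s+z)\ge c_1\omega e^{-tz}\ \ (|z|\le\sqrt n). \tag{S.2}
$$

(i) Here $t$ lies in a fixed compact subset of $(-1,0)$. Integrating (S.2) gives $\rho_n(s)\ge c_1\omega/e$ and $\rho_n(s+z)\le c_2\omega e^{-tz}/|t|$. Hence $\rho_{n+m}(s)\le c_2\omega e^{m\Lambda(t)}/|t|$. On this compact set $\Lambda$ is bounded above by a negative constant, so (i) holds for large $m$.

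(ii) With an oriented integral,
$$
\rho_n(s-A)-\rho_{n+m}(s+A)=\mathbb E\int_{A-V_m}^{-A}\varphi_n(s+z)\,dz .
$$
The integral is nonnegative when $V_m\ge2A$, and it is at least $c_1\omega e^{-A-1}$ when $V_m\ge2A+1$. When $V_m<2A$, the bound $e^{-tz}\le e^{A+z/2}$ for $z\ge-A$ shows that it is at least $-2c_2\omega e^{3A/2}e^{-V_m/2}$.

As $m\to\infty$, we have $\mathbb P(V_m\ge2A+1)\to1$ and $\mathbb Ee^{-V_m/2}=e^{m\Lambda(-1/2)}\to0$. So for large $m$ the expectation is at least $c_1\omega e^{-A-1}/2$. Since $\omega\ge n^{-1/2}e^{-\gamma n/2}$, this exceeds $e^{-\gamma n}$ for large $n$.

(iii) Write $\bar\rho_n=1-\rho_n$, and let $u\ge(\mu+\beta/2)(n+1)$. On the event $\{V_{n+1}-\zeta>u\}$, the average of the $n+1$ summands is at least $\mu+\beta/2$. By exchangeability of the summands,
$$
\mathbb E\{(Z-\mu)\bar\rho_n(u-Z)\}\ge\tfrac\beta2\bar\rho_{n+1}(u)\ge\tfrac\beta2\bar\rho_n(u+B).
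$$
Since $Z-\mu$ has mean zero and is at most $B$, the left side is at most $B\{\bar\rho_n(u-B)-\bar\rho_n(u+B)\}$. Thus
$$\bar\rho_n(u-B)\ge\Big(1+\frac\beta{2B}\Big)\bar\rho_n(u+B).$$
Iterating a fixed number of times shows that, for all large $A$ and $n$,
$$
\bar\rho_n(u)\ge4K\,\bar\rho_n(u+A)\qquad\text{whenever }u\ge(\mu+\tfrac34\beta)n. \tag{S.3}
$$
Take $m$ so large that $\mathbb P(V_m\ge A)\ge1/2$. For large $n$, we may apply (S.3) with $(n+m,s)$ and with $(n,s-A)$ in place of $(n,u)$. This gives
$$
\bar\rho_{n+m}(s)-\bar\rho_{n+m}(s+A)\ge\tfrac12\bar\rho_{n+m}(s)\ge\tfrac14\bar\rho_n(s-A)\ge K\bar\rho_n(s).\qquad∎
$$

### S.2.2 Proof of theorems

#### Proof of Theorem 1

(i) Take $F_k=\lambda_kf_k$. Either alternative in (2) gives $a_{jk}\le b_{jk}$.

Scan $k=1,\dots,K$, and put $k$ into a set $S$ if $a_{jk}\le b_{jk}/(K-1)$ for every $j$ already in $S$. By (2), each $k\notin S$ has an earlier class $j(k)\in S$ with
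$$
\lambda_k-a_{j(k)k}\ge(K-1)x_k,\qquad\text{where}\quad x_k=\lambda_k-b_{j(k)k}=\int(G_k-G_{j(k)})_+ .
$$
Let $s=|S|$ and $d=D(S)/(K-1)$. Lemma 3(ii) gives $a(S)\le(s-1)d$. If $s=K$, then Lemma 3(i) gives $H_P\ge\lambda(S)-D(S)=H_Q$, as required.

Otherwise let $k\notin S$ attain $x=\max_{l\notin S}x_l$. Adding one class to any set containing $S$ raises $H_Q$ by at most $x$. We bound $H_P-H_Q$ in two ways. First, Lemma 3(i) for $S$ gives
$$
H_P-H_Q\ge D(S)-a(S)-(K-s)x\ge(K-s)(d-x).
$$
Second, Lemma 3(i) for $S\cup\{k\}$ and Lemma 3(iii) give
$$
H_P-H_Q\ge\sum_{j\in S}(b_{jk}-a_{jk})-a(S)-(K-s-1)x\ge(s-1)(x-d),
$$
because the term $j=j(k)$ is at least $(K-2)x$. One of these two lower bounds is nonnegative.

(ii) In Section 4.1, take $p=cq$ with $q>0$ small. The second alternative of (2) always holds, while $H_P(\mathbf 1)<H_Q(\mathbf 1)$ by (3). ∎

#### Proof of Theorem 2

For (ii), take $p=q$ in Section 4.1. For small $p>0$ we have $(1+p)^{K-2}<1+(K-1)p$, so (3) proves the claim.

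For (i), use the constants (S.1), and take $F_k=\lambda_k\bar f_k$ with $\bar P$ as in Lemma 4. Then $a_{jk}\le b_{jk}$ for all pairs. We show that $M+13K\le10^8K$ predictors suffice. Further predictors cannot decrease $H$.

**Step 1: a set of separated classes.** Call a pair $j<k$ *separated* if $b_{jk}\le(1-\eta)\lambda_k$. For such a pair, apply Lemma 4(i) with $\tau=\lambda_j/\lambda_k$ and $E=\{G_k>G_j\}$. Here $\delta=1-b_{jk}/\lambda_k\ge\eta$ and $p(1-p)+\tau q\le1-\delta$. Thus
$$
a_{jk}\le\epsilon\,b_{jk}\qquad\text{for every separated pair.} \tag{S.4}
$$

Let $S$ consist of the classes that are separated from *every* earlier class, so that $1\in S$. Put
$$
T=[K]\setminus S,\qquad D=D(S),\qquad\Delta=H_Q-H_Q(S).
$$
By (S.4) and Lemma 3(ii), $a(S)\le\epsilon KD\le D/2$. For $k\in T$, let $n_k=\lambda_k-\sum_{j\in S}a_{jk}$. For any $U\subseteq T$, Lemma 3(i) applied to $S\cup U$ gives
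$$
H_{\bar P}\ge H_Q-\Delta+\frac D2+\sum_{k\in U}n_k-a(U). \tag{S.5}
$$
If $D\ge2\Delta$, the choice $U=\emptyset$ finishes the proof. From now on we assume $D<2\Delta$, so that $\Delta>0$.

**Step 2: the gain from one more class.** We claim that if $k\in T$, $\sigma\in[0,1]$, and $a_{jk}\le\sigma\lambda_k$ for all $j\in S$ with $j<k$, then
$$
n_k\ge\tfrac12(1-\sigma)\lambda_k-(4\sigma+\epsilon)D. \tag{S.6}
$$
Let $J$ be the set of $j\in S$ that do not form a separated pair with $k$. By the definition of $S$, all of them are earlier than $k$. By (S.4), $\sum_{j\in S\setminus J}a_{jk}\le\epsilon K\lambda_k\le\lambda_k/2$. There are three cases.

- If $J=\emptyset$, then $n_k\ge\lambda_k/2$.
- If $|J|\ge2$, Lemma 3(iii) gives $|J|(1-\eta)\lambda_k\le\lambda_k+D$, and so $|J|\lambda_k\le4D$. Hence $n_k\ge\lambda_k/2-4\sigma D$.
- If $J=\{j\}$, then (S.4) and Lemma 3(iii) give $\sum_{l\in S\setminus J}a_{lk}\le\epsilon(\lambda_k-b_{jk}+D)$. Since $a_{jk}\le b_{jk}$, we get $n_k\ge(1-\epsilon)(\lambda_k-a_{jk})-\epsilon D$.

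Each case implies (S.6).

**Step 3: splitting the deficit.** Let $E_1,\dots,E_K$ be the decision regions of the classifier $\arg\max_kG_k$, with ties broken by the smallest index. Put $\nu_{jk}=\int_{E_k}G_j$, and for $k\in T$ put
$$y_k=\nu_{kk}-\max_{j\in S}\nu_{jk}\in[0,\nu_{kk}].$$
Then $H_Q=\sum_k\nu_{kk}$ and $\Delta\le\sum_{k\in T}y_k$. Partition $T$ into three sets:

- $T_1$ contains the $k$ with $Q_k(E_k)\le\epsilon$.
- $T_2$ contains the remaining $k$ for which some $j<k$ satisfies $\nu_{kk}/4\le\nu_{jk}\le\nu_{kk}-y_k/4$.
- $T_3$ contains the rest.

For $k\in T_3$, let $i(k)$ be the smallest $j\le k$ with $\nu_{jk}\ge\nu_{kk}/4$. If $i(k)<k$, then $\nu_{i(k)k}>\nu_{kk}-y_k/4$ because $k\notin T_2$. By the definition of $y_k$, this forces $i(k)\notin S$. So in all cases $i(k)\in T$ and $\nu_{i(k)k}\ge\frac34\nu_{kk}$.

For $i\in T$, let $\tilde E_i$ be the union of the $E_k$ with $k\in T_3$ and $i(k)=i$. Put $\xi_i=Q_i(\tilde E_i)$ and $z_i=\lambda_i\xi_i$. Then $\sum_iz_i\ge\frac34\sum_{k\in T_3}y_k$, and the minimality of $i(k)$ gives
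$$
\int_{\tilde E_i}G_j\le z_i/3\qquad\text{for all }j<i. \tag{S.7}
$$
We have shown that
$$
\Delta\le\sum_{k\in T_1}y_k+\frac43\sum_{i:\,\xi_i\le\epsilon}z_i+\frac43\sum_{i:\,\xi_i>\epsilon}z_i+\sum_{k\in T_2}y_k .
$$
At least one of these four terms is $\Delta/4$ or more.

**Step 4: the first or second term is at least $\Delta/4$.** Then there are $k\in T$ and an event $E$ such that
$$
Q_k(E)\le\epsilon\qquad\text{and}\qquad\int_E(G_k-G_j)\ge\frac\Delta{8K}\quad\text{for all }j\in S,\ j<k.
$$
For the first term, take $E=E_k$ with $y_k\ge\Delta/(4K)$. For the second, take $E=\tilde E_k$ with $z_k\ge3\Delta/(16K)$ and use (S.7).

Lemma 4(ii) gives $\lambda_k-a_{jk}\ge\Delta/(64K\epsilon)=32\Delta$ for all these $j$. Applying (S.6) with $\sigma=1-32\Delta/\lambda_k$, we get $n_k\ge16\Delta-5D\ge\Delta$. Now (S.5) with $U=\{k\}$ yields $H_{\bar P}\ge H_Q$.

**Step 5: the third term is at least $\Delta/4$.** Let $I=\{i\in T:\xi_i>\epsilon\}$ and $\bar z=\sum_{i\in I}z_i\ge3\Delta/16$. For $i\in I$ and any $j<i$, apply Lemma 4(i) to the event $\tilde E_i$ with $\tau=\lambda_j/\lambda_i$. Here $p=\xi_i$, and $\tau q\le p/3$ by (S.7). Therefore
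$$
a_{ji}\le\frac{12\lambda_i}{M\xi_i}\le\sigma_i\lambda_i,\qquad\text{where}\quad\sigma_i=\frac\epsilon{2\xi_i}\le\frac12 .
$$

Since $i\in T$, some $j<i$ is not separated from $i$. For this $j$, (S.7) gives $\frac23z_i\le\int(G_i-G_j)_+<\eta\lambda_i$, so $\xi_i<1/64$. We may thus form a random set $U$ by including each $i\in I$ independently with probability $\theta_i=64\xi_i$.

Note that $\theta_i\sigma_i=32\epsilon$. By (S.6),
$$\mathbb E\sum_{i\in U}n_i\ge16\bar z-129\epsilon KD\ge16\bar z-D/2.$$
For $j<i$ in $I$, the ordering $\lambda_i\le\lambda_j$ gives $\theta_j\theta_ia_{ji}\le2^{11}\epsilon z_j=z_j/K$. Hence $\mathbb E\,a(U)\le\bar z$. Averaging (S.5) over $U$, we obtain $H_{\bar P}\ge H_Q-\Delta+15\bar z\ge H_Q$.

**Step 6: the fourth term is at least $\Delta/4$.** For $k\in T_2$, take $j<k$ as in the definition of $T_2$, and put $r=\nu_{jk}/\nu_{kk}\in[1/4,1]$. Since $\lambda_j\ge\lambda_k$, we have $Q_j(E_k)\le rQ_k(E_k)$. Lemma 4(iii) gives
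$$
\int(\nu_{kk}\bar f_k)\vee(\nu_{jk}\bar f_j)\ge\nu_{kk}+e^{-9}(\nu_{kk}-\nu_{jk})\ge\nu_{kk}+e^{-9}y_k/4 .
$$
Consider the following classifier for $\bar P\otimes Q$. If $X'\in E_k$ with $k\notin T_2$, it predicts $k$. If $X'\in E_k$ with $k\in T_2$, it chooses optimally between $k$ and the corresponding $j$ using the observation from $\bar P$. This classifier shows that
$$
H_{\bar P\otimes Q}\ge H_Q+e^{-9}\Delta/16\ge h^*,\qquad\text{where}\quad h^*=H_Q+e^{-12}\Delta .
$$

Let $h_i=H_{P^{(1)}\otimes\cdots\otimes P^{(i)}}$. For $i\ge M$, Lemma 2 and the last display give
$$h^*-h_{i+1}\le\Big(1-\frac1{K-1}\Big)(h^*-h_i).$$
Also, (S.5) with $U=\emptyset$ gives $h^*-h_M\le2\Delta$. Therefore $h^*-h_{M+13K}\le2e^{-13}\Delta\le e^{-12}\Delta$, which means that $h_{M+13K}\ge H_Q$. ∎

#### Proof of Theorem 3

If $P_j=P_k$, then pairwise dominance forces $Q_j=Q_k$, and the class with the smaller cost can be deleted without changing either side. So we may assume that the $P_k$ are distinct and that at least two classes remain. It is enough to treat $n\ge n_0$ for some $n_0=n_0(P)$, since smaller $n$ are then covered by replacing $m$ with $m+n_0$.

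Define $\gamma>0$ by $e^{-2\gamma}=\max_{j\ne k}\int\sqrt{f_jf_k}$. Apply Lemma 5 to every ordered pair, with its own $\mu$ and $\beta$ but with common $A$, $m$ and $n_0$. We also require $\kappa=e^A\ge2K$ and $K\kappa e^{-\gamma n_0}\le1$. None of these choices depends on $Q$ or $\lambda$. Let $F_k$ be the weighted densities of $P^{\otimes(n+m)}$.

**Step 1: three types of pairs.** Say that $j<k$ has type I, II or III according as $s=\log(\lambda_j/\lambda_k)$ falls under part (i), (ii) or (iii) of Lemma 5. Since $\rho_n(s)\le\rho^Q_{jk}(e^s)$ for all real $s$, the three types satisfy, respectively,
$$
\kappa^2a_{jk}\le b_{jk}, \tag{S.8}
$$
$$
\int(\kappa F_j)\wedge F_k\le\int(G_j/\kappa)\wedge G_k-e^{-\gamma n}\lambda_k, \tag{S.9}
$$
$$
\int\{(\kappa F_j)\wedge F_k-F_j\wedge F_k\}\ge K\int(G_k-G_j)_+ . \tag{S.10}
$$
In addition, every pair $j<k$ satisfies $a_{jk}\le\int\sqrt{F_jF_k}\le e^{-2\gamma n}\lambda_j$.

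Scan $k=1,\dots,K$, and place each class in one of three sets:

- Put $k$ into $S_1$ if it has type I with every earlier member of $S_1$.
- Put $k$ into $T$ if it has type III with some earlier member $j(k)$ of $S_1$.
- Otherwise put $k$ into $S_2$. It then has type I or II with every earlier member of $S_1$, and type II with at least one.

Let $S=S_1\cup S_2$.

**Step 2: removing $T$.** Let $x=\max_{k\in T}\int(G_k-G_{j(k)})_+$, with $x=0$ if $T$ is empty. Then $H_Q\le H_Q(S)+Kx$. If $T$ is nonempty, let $k^*$ attain $x$, put $j^*=j(k^*)$, and define
$$\tilde F_{j^*}=F_{j^*}\vee\{(\kappa F_{j^*})\wedge F_{k^*}\}.$$
For all other $j\in S$, put $\tilde F_j=F_j$. Then $\tilde F_j\le\kappa F_j$ and $\tilde F_j\le\max_kF_k$ for all $j\in S$.

The difference $\tilde F_{j^*}-F_{j^*}$ is the integrand on the left of (S.10) for the pair $(j^*,k^*)$. So Lemma 3(i) gives
$$
H_{P^{\otimes(n+m)}}\ge\lambda(S)+Kx-\sum_{j<k\text{ in }S}\tilde a_{jk},\qquad\text{where}\quad\tilde a_{jk}=\int\tilde F_j\wedge\tilde F_k .
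$$
It remains to show that the last sum is at most $D(S)$.

**Step 3: bounding the overlaps.** For $j<k$ in $S$, there are three cases.

- If $j\in S_1$ and the pair has type I, then (S.8) gives $\tilde a_{jk}\le\kappa a_{jk}\le b_{jk}/\kappa$.
- If $j\in S_1$ and the pair has type II, then $k\in S_2$ and $\tilde F_k=F_k$. So $\tilde a_{jk}$ is at most the right side of (S.9).
- If $j\in S_2$, then $\tilde a_{jk}\le\kappa e^{-2\gamma n}\lambda_j\le e^{-\gamma n}\lambda_j/K$.

Each member of $S_2$ is the later class in at least one pair of the second case. The negative terms in (S.9) therefore absorb all terms of the third case, and
$$
\sum_{j<k\text{ in }S}\tilde a_{jk}\le\int\Bigg[\sum_{j<k\text{ in }S_1}\frac{G_j\wedge G_k}\kappa+\sum_{j\in S_1}\sum_{k\in S_2}\frac{G_j}\kappa\wedge G_k\Bigg].
$$

We bound this integrand pointwise. Let $i$ maximize $G_j$ over $j\in S$, and put $\Sigma_l=\sum_{j\in S_l\setminus\{i\}}G_j$ for $l=1,2$. The first sum is at most $K\Sigma_1/\kappa$. In the second sum, the terms with $j\ne i$ total at most $K\Sigma_1/\kappa$. The terms with $j=i$, which occur only if $i\in S_1$, total at most $\Sigma_2$. Since $\kappa\ge2K$, the integrand is at most
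$$\Sigma_1+\Sigma_2=\sum_{j\in S}G_j-\max_{j\in S}G_j,$$
whose integral is $D(S)$. ∎

#### Proof of Theorem 4

Suppose $f_2\le c\prod_{j\ne2}f_j^{\theta_j}$, where the $\theta_j\ge0$ sum to one. Let $Q'$ be an experiment with $P^{\otimes N}\succeq_{\rm cm}Q'$, and let $E$ be an event for $Q'$. Consider the classifier that predicts 2 on $E$ and 1 elsewhere. A classifier $\phi$ that matches it must satisfy $P_j^{\otimes N}(\phi=2)\le Q'_j(E)$ for $j\ne2$. Summing the constraints in row 2 also gives $P_2^{\otimes N}(\phi=2)\ge Q'_2(E)$. By Hölder's inequality,
$$
Q'_2(E)\le c^N\max_{j\ne2}Q'_j(E). \tag{S.11}
$$

(i) Take $P_k=N(k,1)$ and $Q_k=N(e_k/\sqrt2,I_K)$, where $e_k$ is the $k$-th unit vector. The distances between means are at least $1$ under $P$ and equal $1$ under $Q$, so $P\succeq_2Q$. We have $f_2=e^{1/2}\sqrt{f_1f_3}$. For $E=\{x:x_2>t\}$ and any $j\ne2$,
$$\frac{Q_2(E)}{Q_j(E)}=\frac{1-\Phi(t-1/\sqrt2)}{1-\Phi(t)}\longrightarrow\infty\qquad\text{as }t\to\infty,$$
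where $\Phi$ is the standard normal distribution function. This contradicts (S.11) with $Q'=Q$, for every $N$.

(ii) Take the experiments of Section 4.2. Checking each outcome shows that $f_2\le2^{1/(K-1)}\prod_{j\ne2}f_j^{1/(K-1)}$. Apply (S.11) with $Q'=Q^{\otimes n}$ and $E=\{(2,\dots,2)\}$. This gives $2^n\le2^{N/(K-1)}$, that is, $N\ge(K-1)n$. ∎
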